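\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[sf,bf]{titlesec}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}_s}
\newcommand{\Pn}{\mathcal{P}_r(n)}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ho}{h_{\circ}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newcommand{\head}[1]{\vskip1.2ex\noindent{\bfseries #1}.}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries Minimax Rates for Locally Shuffled Data via\\[.5ex] Level Crossings and Moment Matching}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
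When a signal is recorded with unreliable time stamps, or linked to its predictor through an imprecise key, each of the $n$ responses may be displaced by up to $r$ positions. Such ``local shuffling'' is a standard restriction for regularizing shuffled data problems, but the accuracy it permits for an unknown smooth signal has not been known. In this paper, we determine the minimax risk over the H\"older class of order $s>1$, up to constants depending only on $s$, for all $n$, all $r$, and all noise levels between $n^{-1/2}$ and $n^{1/2}$. At constant noise, shuffling does not affect the rate until $r$ reaches $n^{(3s+1)/(4s+2)}$. Beyond that point, the rate passes through infinitely many phases, determined by the number of moments that a local permutation can conceal. The optimal rate is attained in nearly linear time by estimating the times at which the signal crosses given levels. We also find the exact rate of linear smoothers, and show that joint likelihood maximization over signal and permutation overfits so strongly that it is inferior to ignoring the shuffling. For images, the intermediate phases are absent.
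\end{abstract}

\section{Introduction}\label{sec:intro}
In shuffled data problems, predictors and responses are available, but their correspondence is obscured by an unknown permutation $\pi^*$. The subject goes back to the broken samples of DeGroot and Goel \cite{DG80}, and arises in record linkage and in signal processing \cite{UHV18,PWC18}. If $\pi^*$ is unrestricted, little can be learned about a regression function. A shape constraint is needed for identifiability, and under Gaussian noise the optimal rate for monotone functions is only $\log\log n/\log n$ \cite{RW19}; see \cite{CS16,BDD21,DM24} for related results, including vanishing noise. If $\pi^*$ is known, a function of smoothness $s$ can be estimated at the rate $n^{-s/(2s+1)}$ \cite{Stone82}.

Applications lie between these extremes, and the basic question is how much accuracy is restored by partial knowledge of $\pi^*$. Wang, Ben-David and Slawski \cite{WBS21} encode such knowledge by exponential family priors on permutations. One of their two leading examples is the model
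\begin{equation}\label{eq:model}
y_i=f^*(t_{\pi^*(i)})+\sigma\epsilon_i,\qquad t_i=i/n,\qquad |\pi^*(i)-i|\le r,\qquad 1\le i\le n,
\end{equation}
with i.i.d.\ $N(0,1)$ errors. The same constraint appears in unlabeled sensing \cite{ATA21}, and it is imposed deliberately when microdata are protected by rank swapping \cite{Moore96}. Proposition 2 in \cite{WBS21} assumes that $f^*$ is known and Lipschitz, and shows that MAP re-pairing has an error of order $\delta=r/n$. For unknown $f^*$, treating the displacements as arbitrary timing errors gives the bound $n^{-s/(2s+1)}+\delta$. We are not aware of a sharper upper bound, or of a lower bound that reflects $r$. Neighboring theories do not apply. The Berkson model \cite{DHQ06} requires identically distributed displacements, whereas $\pi^*$ may act differently in different places. The recent theory of Chen \emph{et al}.\ \cite{CGKK26} covers time windows, but requires the windows to be independent of the predictors, while in \eqref{eq:model} the predictor defines them.

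This paper gives the minimax rate in \eqref{eq:model}. The term $\delta$ turns out to be far too pessimistic, because a permutation carries as many indices across a given point from the left as from the right. This conservation law reduces the error of ordinary smoothers to $\delta^{2s/(s+1)}$. It applies equally to nonlinear functions of the signal, which allows further reductions towards $\delta^s$. These functions must be estimated from higher moments of the responses, and the noise limits how many moments can be used. The resulting trade-off has infinitely many regimes, and we prove matching upper and lower bounds that are uniform over all of them. The duality between polynomial approximation and moment matching behind these bounds is familiar from functional estimation \cite{LNS99,CL11} and from uncoupled regression \cite{RW19}. The new ingredients are the reduction to level crossings and a construction of banded permutations that conceal any prescribed number of moments.

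\head{Paper organization} Section \S\ref{sec:approach} explains the mechanism and defines the estimator. The results are stated and discussed in \S\ref{sec:theory}, and made explicit for $s=2$ in \S\ref{sec:illustration}. All remaining proofs are in the appendix.

\head{Notations} The recurring symbols are collected here.
{\small\begin{center}
\begin{tabular}{|ll|ll|}
\hline
$[n]$ & $\{1,\ldots,n\}$ & $\Pn$ & permutations with $\max_i|\pi(i)-i|\le r$\\
$\delta$ & $r/n$, where $r\in[n]$ & $\ell$ & largest integer strictly below $s>1$\\
$\nn{f}_2$ & norm in $L^2[0,1]$ & $\nn{X}_{[q]}$ & $(\E|X|^q)^{1/q}$\\
$c,C$ & positive constants & $\asymp$ & equality up to constant factors\\
\hline
\end{tabular}
\end{center}}
\noindent The class $\F$ consists of all $f:[0,1]\to\R$ with $|f^{(j)}|\le1$ for $0\le j\le\ell$ and $|f^{(\ell)}(u)-f^{(\ell)}(t)|\le|u-t|^{s-\ell}$. Other radii are obtained by rescaling $\sigma$. The minimax risk is
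\[
\Risk=\inf_{\wh f}\ \sup_{f^*\in\F,\ \pi^*\in\Pn}\big(\E\nn{\wh f-f^*}_2^2\big)^{1/2}.
\]

\head{Conventions} The values of $s$, $r$ and $\sigma$ are known. Unless stated otherwise, constants depend only on $s$, and unnumbered ones may change between occurrences. A dyadic number is an integer power of two. Asterisks are dropped in the appendix.

\section{Approach}\label{sec:approach}
We first describe what a local permutation can and cannot hide, and then construct the estimator.

\subsection{Motivating examples}\label{subsec:examples}
(I) \emph{Smoothing}. Consider a kernel average $n^{-1}\sum_iK(t_i)y_i$, where $K$ is supported on an interval of length $h\ge\delta$ and has Lipschitz constant $C/h^2$. Let $G$ be a primitive of $K\cdot(f^*)'$. Since $\sum_i\{G(t_{\pi^*(i)})-G(t_i)\}=0$, the bias caused by shuffling is
\begin{equation}\label{eq:linearbias}
\frac1n\sum_iK(t_i)\{f^*(t_{\pi^*(i)})-f^*(t_i)\}=\frac1n\sum_i\int_{t_i}^{t_{\pi^*(i)}}\{K(t_i)-K(u)\}(f^*)'(u)\,du=O(\delta^2/h).
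\end{equation}
The term of order $\delta$ cancels for every $\pi^*\in\Pn$.

\vskip1ex\noindent
(II) \emph{Concealing moments}. The following heuristic is made rigorous in Appendix \ref{app:lower}. The lists $(0,2,2,2)$ and $(1,1,1,3)$ have the same sum and the same sum of squares. If their entries are observed in random order, only moments of order three or higher tell them apart. Let $f^*(t)=at$, and arrange the observations in groups of diameter about $\delta$ whose means follow the first pattern, up to location and scale. Now switch a fraction of the groups to the second pattern, letting this fraction vary on a scale $H\gg\delta$. The new means are a local shuffle of a \emph{different} increasing function, at distance about $a\delta(\delta/H)^2$ from $f^*$.

With lists that agree in $k-1$ moments, the distance is about $a\delta(\delta/H)^{k-1}$, and the switch cannot be detected in a window of length $H$ as long as $nH(a\delta/\sigma)^{2k}$ is small. Smoothness requires $a\le1$ and a distance of at most $H^s$. This leads to the equation
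\begin{equation}\label{eq:balance}
H^s(H/\delta)^{k-1}=\min\big\{\delta,\ \sigma(nH)^{-1/(2k)}\big\},\qquad k\ge2.
\end{equation}
Its left side increases in $H$, and its right side does not. We denote its solution by $h_k$, and the classical resolution by $h_1$:
\begin{equation}\label{eq:hk}
h_1=\Big(\frac{\sigma^2}{n}\Big)^{\frac1{2s+1}},\qquad
h_k=\min\bigg\{\delta^{\frac{k}{s+k-1}},\ \Big(\frac{\sigma^{2k}\delta^{2k(k-1)}}{n}\Big)^{\frac1{2k(s+k-1)+1}}\bigg\},\qquad
\ho=\max\Big\{\delta,\ \max_{k\ge1}\frac{h_k}{k}\Big\}.
\end{equation}
The divisor $k$ arises because the $k+1$ distinct values in the two lists must fit into one band.

\subsection{Estimation of level crossings}\label{subsec:crossing}
For $\pi\in\Pn$ and any $i_0$, the sets $\pi([i_0])\setminus[i_0]$ and $[i_0]\setminus\pi([i_0])$ have equal size, and both lie within $r$ of $i_0$. Hence, if a function $G$ is constant within distance $2\delta$ of each endpoint of an interval $J$, then
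\begin{equation}\label{eq:conservation}
\sum_{i:\,t_i\in J}G(t_{\pi(i)})=\sum_{i:\,t_i\in J}G(t_i).
\end{equation}
The two constant values need not agree. Suppose that $f^*$ increases through a level $v$ inside $J$, and take $G=\Phi\circ f^*$, where $\Phi$ is a smooth step at $v$. Then \eqref{eq:conservation} says that the time spent above $v$, and hence the time of the crossing, is unaffected by shuffling. We estimate this time by expanding $\Phi$ around a pilot fit and estimating each power without bias.

\vskip1ex\noindent
\emph{Pilot}. Let $h$ be the dyadic number in $[C_0\ho,2C_0\ho)$, where $C_0$ is a large constant. Following \cite{Nem00}, draw i.i.d.\ $N(0,1)$ variables $z_i$ and put $y_i'=y_i+\sigma z_i$ and $y_i''=y_i-\sigma z_i$. These are two independent samples from \eqref{eq:model}, with the same $\pi^*$ and with noise variance $2\sigma^2$. Divide $[0,1]$ into cells of length $h$. On each cell, let $g$ be the least squares polynomial of degree $\ell$ fitted to the pairs $(t_i,y_i')$.

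\vskip1ex\noindent
\emph{Kernels}. Set $\vartheta=(s-\ell)/(16s^3)$ and $D=\lceil1+(s-1)/\vartheta\rceil$. Let $\chi_k$ be the convolution of the indicator of $[-3k,3k]$ with $k+2$ uniform densities on $[-\frac12,\frac12]$, a cut-off of Ehrenpreis type \cite[\S\S1.3--1.4]{Hor83}. Let $\kappa_k$ be the probability density proportional to $\chi_k(u)(\sin u/u)^{2D}$. We raise its order by the usual combination of dilates,
\[
K_k(u)=\sum_{i=1}^D(-1)^{i-1}\binom Di\,\frac1i\,\kappa_k(u/i).
\]
This kernel is supported in $[-5Dk,5Dk]$, and with $C$ independent of $k$,
\begin{equation}\label{eq:kernel}
\int K_k=1,\qquad\int u^jK_k(u)\,du=0\ \ (1\le j<D),\qquad|K_k^{(j)}(u)|\le\frac{C^{j+1}}{(1+|u|)^{2D}}\ \ (0\le j\le k).
\end{equation}
The last bound follows from Leibniz' rule, because $\chi_k=1$ on $[-1,1]$, $|\chi_k^{(j)}|\le2^j$, and all derivatives of $\sin u/u=\int_0^1\cos(ux)\,dx$ are bounded by $\min\{1,2/|u|\}$.

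Let $\He_j$ be the monic Hermite polynomial of degree $j$ for the weight $N(0,2\sigma^2)$, so that $\E\,\He_j(Y)=\mu^j$ for $Y\sim N(\mu,2\sigma^2)$. Given $t$, Algorithm \ref{alg:cross} estimates the nearby time at which $f^*$ takes the value $g(t)$. It uses more moments where the signal is steeper.

\begin{algorithm}[ht]
\caption{Crossing time near $t$}\label{alg:cross}
\begin{enumerate}\itemsep0pt
\item Put $v=g(t)$ and $\wh a=g'(t)$. Let $k\ge1$ be the smallest integer with $|\wh a|h^{1-s}\le A_{k+1}$, where $A_j=\{jh/(\sqrt{C_0}\,\delta)\}^j$.
\item Put $L=25Dkh$ and $J=[t-L,t+L]$. If $J\not\subset[0,1]$ or $|\wh a|\notin(0,2]$, {\bfseries return} $\wh t=t$.
\item With $\Phi(\mu)=\int_{-\infty}^{(\mu-v)/(\wh ah)}K_k(u)\,du$, compute
\[
\wh T=\frac1n\sum_{i:\,t_i\in J}\ \sum_{j=0}^k\frac{\Phi^{(j)}(g(t_i))}{j!}\,\He_j\big(y_i''-g(t_i)\big).
\]
\item {\bfseries Return} the point $\wh t$ of $[t-h,t+h]$ that is closest to $t+L-\wh T$.
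\end{enumerate}
\end{algorithm}

\subsection{Integration into an estimator of the signal}\label{subsec:estimator}
The pair $(\wh t,g(t))$ is close to the graph of $f^*$, except possibly near critical points and near the ends of $[0,1]$. We bridge these exceptions by robust interpolation at several scales.

Let $m_0=(2\ell-1)(\ell+1)$, and let $W_0$ be the smallest dyadic number that is at least $4(m_0+1)h$. If $W_0>1$, set $\wh f=0$. Otherwise, for dyadic $W\in[W_0,1]$, let $I_W(x)$ be the dyadic interval of length $W$ containing $x$. Its \emph{test points} are the $m_0$ points that divide it into equal parts. The last step of Algorithm \ref{alg:main} is a variant of Lepski's method \cite{Lep90}.

\begin{algorithm}[ht]
\caption{Estimator of $f^*(x)$}\label{alg:main}
{\bfseries Initialize} $\wt f_2(x)=0$. {\bfseries For} $W=1,\frac12,\ldots,W_0$:
\begin{enumerate}\itemsep0pt
\item Split the test points of $I_W(x)$ into $2\ell-1$ consecutive groups of size $\ell+1$.
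\item In each group, interpolate the pairs $(\wh t,g(t))$ by a polynomial of degree at most $\ell$. Let $\wh f_W(x)$ be the median of the values of these polynomials at $x$.
\item Let $\wt f_W(x)$ be the number closest to $\wh f_W(x)$ among those within $C_1(2W)^s$ of $\wt f_{2W}(x)$.
\end{enumerate}
{\bfseries Return} $\wh f(x)=\wt f_{W_0}(x)$.
\end{algorithm}

\head{Computational complexity} There are $O(1/h)$ test points in total, and each requires $O(k^2nh)$ terms with $k=O(\log n)$. Counting an evaluation of $\Phi^{(j)}$ as one operation, the estimator is obtained at all design points in time $O(n\log^2n)$. No permutation is estimated or sampled. The constants are chosen for the proof and have not been tuned for practical use.

\section{Theoretical Insights}\label{sec:theory}
We state the minimax rate first, and then compare it with the performance of two standard procedures.

\head{Minimax rate} The quantity $\ho$ in \eqref{eq:hk} is the resolution limit of model \eqref{eq:model}.
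\begin{theo}\label{theo:main}
Let $s>1$. There are constants $c,C,C_0,C_1>0$, depending only on $s$, such that for all integers $1\le r\le n$ and all $n^{-1/2}\le\sigma\le n^{1/2}$,
\[
c\,\ho^s\le\Risk\le C\,\ho^s .
\]
The upper bound is attained by Algorithm \ref{alg:main}.
\end{theo}
\noindent The random permutations in the lower bound are uniform within blocks. Their laws have the form $p(\pi)\propto\exp(\sum_iM_{i\pi(i)})$ considered in \cite{WBS21}, with $M_{ij}\in\{0,-\infty\}$. The theorem therefore also gives the minimax risk when $\pi^*$ is drawn from an unknown member of that family supported on $\Pn$.

For polynomial bandwidths and constant noise, the rate takes the following form.
\begin{coro}\label{cor:phases}
Let $\sigma=1$ and $r=\lfloor n^{1-\beta}\rfloor$ with $0<\beta\le1$. Then $\Risk\asymp n^{-s\,e(\beta)}$, with constants depending on $s$ and $\beta$, where
\[
e(\beta)=\min\bigg\{\frac1{2s+1},\ \min_{k\ge2}\max\Big(\frac{k\beta}{s+k-1},\ \frac{1+2k(k-1)\beta}{2k(s+k-1)+1}\Big)\bigg\}.
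\]
The classical rate is retained if and only if $\beta\ge(s+1)/(4s+2)$. Moreover, $e(\beta)<\beta$ for all $\beta$, and $e(\beta)/\beta\to1$ as $\beta\to0$. The function $e$ is piecewise linear, with infinitely many breakpoints accumulating at zero.
\end{coro}

\head{Linear smoothers} Let $\Risk_{\rm lin}$ be the minimax risk among estimators that are linear in $(y_1,\ldots,y_n)$. These estimators can exploit the cancellation \eqref{eq:linearbias}, but nothing more.
\begin{prop}\label{prop:linear}
Under the conditions of Theorem \ref{theo:main}, $\Risk_{\rm lin}\asymp h_1^s+\delta^{2s/(s+1)}$.
\end{prop}
\noindent In the setting of Corollary \ref{cor:phases}, linear estimators are thus rate-optimal exactly when $\beta\ge(s+1)/(4s+6)$. For smaller $\beta$, they lose a power of $n$.

\head{Joint MAP estimation} Under the uniform prior on $\Pn$, maximizing jointly over the signal and the permutation gives
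\begin{equation}\label{eq:map}
(\wh f_{\rm MAP},\wh\pi)\in\mathop{\rm argmin}_{f\in\F,\ \pi\in\Pn}\ \sum_{i=1}^n\{y_i-f(t_{\pi(i)})\}^2 .
\end{equation}
Overfitting of joint maximization without a constraint is documented in \cite[\S2.1]{WBS21}. It remains substantial under the correct band constraint.
\begin{prop}\label{prop:map}
Let $\sigma=1$, $n\ge C$, $r\ge\sqrt n$ and $f^*=0$. Every measurable solution of \eqref{eq:map} satisfies $(\E\nn{\wh f_{\rm MAP}-f^*}_2^2)^{1/2}\ge c\,\delta^{s/(s+1)}$.
\end{prop}
\noindent This is the square root of the shuffling term in Proposition \ref{prop:linear}. The reason is that a steep function can be re-paired to fit the noise, so that \eqref{eq:map} rewards oscillation.

\head{Images} Let the design points be the centers of $n$ congruent squares that tile $[0,1]^2$. Allow all permutations with $|t_{\pi^*(i)}-t_i|\le\delta$, and define $\F$ by the same bounds on all partial derivatives.
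\begin{prop}\label{prop:plane}
In this setting, for $\sigma=1$, $s>1$ and $0<\delta\le1$, the minimax risk is of order $n^{-s/(2s+2)}+\delta$.
\end{prop}
\noindent In the plane, a permutation can imitate a smooth area-preserving deformation. On an interval, the only such deformation near the identity is the identity itself, and this is why Theorem \ref{theo:main} can improve on $\delta$.

\section{Illustration}\label{sec:illustration}
Table \ref{tab:rates} lists the first five phases for $s=2$. Its entries are exact consequences of \S\ref{sec:theory}; no simulation is involved. At $r=n^{0.7}$, for instance, the bound based on arbitrary timing errors is $n^{-0.3}$, and the worst-case error of joint MAP estimation is at least of order $n^{-0.2}$. The minimax rate is still $n^{-0.4}$, as for unshuffled data.

\begin{table}[ht]
\begin{center}
\caption{Exponent $\alpha$ in the rate $n^{-\alpha}$ for $s=2$, $\sigma=1$ and $r=n^{1-\beta}$.}\label{tab:rates}
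\vskip1ex
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccccc}
\hline\hline
range of $\beta$ & $[\frac3{10},1]$ & $[\frac3{14},\frac3{10}]$ & $[\frac4{23},\frac3{14}]$ & $[\frac4{27},\frac4{23}]$ & $[\frac18,\frac4{27}]$\\
\hline
dominant $k$ & 1 & 2 & 2 & 3 & 3\\
minimax & $2/5$ & $4\beta/3$ & $(2+8\beta)/13$ & $3\beta/2$ & $(2+24\beta)/25$\\
linear & $2/5$ & $4\beta/3$ & $4\beta/3$ & $4\beta/3$ & $4\beta/3$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:conclusion}
We have determined how accurately a smooth signal can be recovered after local shuffling, for every bandwidth. The optimal procedure uses quantities that all admissible permutations conserve, while fitting the permutation by maximum likelihood is harmful. Several questions remain open. Our estimator needs $s$, $r$ and the Gaussian noise level, and we have not studied adaptation to them. We also do not know whether the integrated likelihood of \cite{WBS21}, with a suitable hyperprior on $M$, attains the rate in Theorem \ref{theo:main}. Finally, constraints on the average displacement allow a few long moves and may lead to different rates.

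\appendix

\section{Proof of Theorem \ref{theo:main}: lower bound}\label{app:lower}
We use two standard tools. The first is a form of Assouad's lemma \cite{Tsy09}.

\begin{lemma}\label{lem:assouad}
Let $N\in[n]$, $H=N/n$, $0\le a\le1/2$ and $0<h\le1$. Let $\psi_0,\psi_1$ be smooth functions on $\R$ that vanish outside $(0,H)$, with $|\psi_\omega^{(j)}|\le h^{s-j}/4$ for $0\le j\le\ell+1$. Let $\pi_0,\pi_1$ be random elements of $\mathcal P_r(N)$, independent of the noise. Suppose that the laws of
\[
\big(a\,t_{\pi_\omega(i)}+\psi_\omega(t_{\pi_\omega(i)})+\sigma\epsilon_i\big)_{i\in[N]},\qquad\omega=0,1,
\]
have total variation distance at most $1/2$. Then $\Risk^2\ge\nn{\psi_0-\psi_1}_2^2/(32H)$.
\end{lemma}
\begin{proof}
Take $\lfloor n/N\rfloor\ge1/(2H)$ consecutive windows of $N$ indices, with independent fair bits $\omega_q$. Put $f(t)=at+\sum_q\psi_{\omega_q}(t-qH)$, and shuffle window $q$ by an independent copy of $\pi_{\omega_q}$. Since $|f^{(\ell)}(u)-f^{(\ell)}(t)|\le\min\{h^{s-\ell},h^{s-\ell-1}|u-t|\}\le|u-t|^{s-\ell}$, we have $f\in\F$. The data outside window $q$ carry no information on $\omega_q$, so every guess of $\omega_q$ fails with probability at least $1/4$. The expected squared error on that window is therefore at least $\nn{\psi_0-\psi_1}_2^2/16$.
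\end{proof}

The second is a moment comparison bound, cf.\ \cite{CL11,BNR20}.
\begin{lemma}\label{lem:moments}
Let $k\ge2$, and let $U,V$ be centered random vectors of Euclidean norm at most $\varrho\le1$ whose moments agree up to order $k-1$. For an independent standard normal vector $Z$, the Kullback--Leibler divergence between the laws of $U+Z$ and $V+Z$ is at most $5\varrho^{2k}$.
\end{lemma}
\begin{proof}
Relative to $Z$, the vector $V+Z$ has density $p_V(z)=\E\exp(\langle z,V\rangle-|V|^2/2)$, which is at least $e^{-1/2}$ by Jensen's inequality. Also $\E[p_U(Z)p_V(Z)]=\E e^{\langle U,V\rangle}$ for independent $U,V$. The $\chi^2$-divergence, which dominates the Kullback--Leibler divergence, is thus at most
\[
e^{1/2}\,\E(p_U-p_V)^2(Z)=e^{1/2}\sum_{j\ge k}\frac{|\E U^{\otimes j}-\E V^{\otimes j}|^2}{j!}\le4e^{1/2}\varrho^{2k}\sum_{j\ge2}\frac1{j!}\le5\varrho^{2k}.\qedhere
\]
\end{proof}

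\head{The terms $h_1$ and $\delta$} Fix a smooth $\psi\ne0$, supported in $(0,1)$ and odd about $1/2$. In Lemma \ref{lem:assouad}, take $a=0$, $h=H$ and $\psi_1(t)=-\psi_0(t)=cH^s\psi(t/H)$ with $c$ small.

For $N=\lceil nh_1\rceil$, use no shuffling. Since $1\le nh_1\le n$, the Kullback--Leibler divergence is at most $Cc^2$, and we obtain $\Risk\ge c'h_1^s$. For $N=r$, let $\pi_0$ be the identity, and let $\pi_1(i)=N-i$ for $i<N$ and $\pi_1(N)=N$. The two laws then coincide, so $\Risk\ge c'\delta^s$.

\head{The term $h_k/k$} Fix $k\ge2$. All constants below are independent of $k$, and $c_1,c_2\in(0,1/2)$ are small constants. By the previous paragraph, we may assume that $h_k\ge\max\{h_1,2k\delta/c_1\}$.

\vskip1ex\noindent\emph{Step 1: parameters}. The inequality $h_k\ge h_1$ means $\sigma\le h_k^s(nh_k)^{1/2}$. Inserting this in \eqref{eq:balance} gives $(h_k/\delta)^{2k}\le nh_k$, that is, $r\ge(h_k/\delta)^{2k-1}$. With $m=2^{k-1}$, it follows that $r\ge(2k)^{2k-1}\ge6km$. Define
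\[
\eta=m\Big\lfloor\frac r{6km}\Big\rfloor,\quad\lambda=\Big\lfloor\frac{c_1h_k}\delta\Big\rfloor\ge2,\quad B=\lambda\eta,\quad h=\frac Bn,\quad N=5kB,\quad a=c_2\lambda^kh^{s-1}.
\]
Then $m+k\eta\le r/4$, $c_1h_k/(24k)\le h\le c_1h_k/(6k)$, and $N\le nh_k\le n$. By \eqref{eq:balance},
\begin{equation}\label{eq:slope}
a\delta\le c_1^kh_k^s(h_k/\delta)^{k-1}\le c_1^k\min\{\delta,\ \sigma N^{-1/(2k)}\}.
\end{equation}

\noindent\emph{Step 2: the two functions}. Let $\theta$ be a fixed smooth function with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, and $0\le\theta'\le2$. Write $\nabla_\eta G(v)=G(v)-G(v-\eta)$ and $SG(v)=\sum_{i=0}^{\lambda-1}G(v-i\eta)$, so that $\nabla_\eta S=\nabla_B$. Put
\[
\Theta(v)=\sum_{i=0}^k\theta(v/B-2i),\qquad\Psi=\tfrac12B\lambda^{-k}S^k\Theta,\qquad F(v)=v-m^{-1}\nabla_\eta^k\Psi(v).
\]
We have $0\le\Psi'\le1$, and $\Psi'$ is supported in $[0,(3k+1)B]$. With $\theta_1(u)=\theta(u)-\theta(u-1)$, expansion of $\nabla_B^k\Theta$ gives
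\[
F(v)=v-\tfrac14B\lambda^{-k}\zeta(v/B),\qquad\zeta(u)=\sum_{p=0}^{3k-1}d_p\,\theta_1(u-p),\qquad d_p=\frac{(-1)^p}{2^{k-2}}\sum_{i=0}^k\binom{k-1}{p-2i}.
\]
Here $|d_p|\le1$, with equality for $k-1\le p\le2k$. The bump $\theta_1$ is supported in $[0,2]$, and $\zeta(p+1)=d_p$. Hence the derivatives of $\zeta$ up to order $\ell+1$ are bounded by $C$, $|\zeta'|\le4$, and $\int\zeta^2\ge ck$. In particular, $3/4\le F'\le5/4$. Let $\psi_0=0$ and
\[
\psi_1(t)=a\{F^{-1}(nt)/n-t\}=\tfrac14c_2h^s\,\zeta(\varphi(t/h)),
\]
where $\varphi$ is the inverse of $u\mapsto u-\lambda^{-k}\zeta(u)/4$. The derivatives of $\varphi$ of orders $1,\ldots,\ell+1$ are bounded by $C$. For small $c_2$, the function $\psi_1$ therefore meets the conditions of Lemma \ref{lem:assouad}, and $\nn{\psi_1}_2^2\ge cHh^{2s}$, where $H=5kh$.

\vskip1ex\noindent\emph{Step 3: the permutations}. Let $(\alpha_0(l))_{l\in[m]}$ list the even integers $j\in\{0,\ldots,k\}$, each $\binom kj$ times. Let $(\alpha_1(l))_{l\in[m]}$ list the odd ones in the same way. The two lists have equal power sums up to order $k-1$, because $k$-th differences annihilate polynomials of lower degree.

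Let $Q$ be the set of integers $q$ with $\lfloor\Psi(qm)/m\rfloor>\lfloor\Psi((q-1)m)/m\rfloor$. Since $0\le\Psi'\le1$,
\[
n_Q(v):=|\{q\in Q:qm\le v\}|=\Psi(v)/m+O(1).
\]
For $q\in Q$, define the group $\Gamma_q=\{qm+l+\eta\alpha_0(l):l\in[m]\}$. As $m$ divides $\eta$, an element of a group determines first $l$ and then $q$. The groups are thus disjoint and of size $m$. They lie in $[N]$, since $q\ge1$ and $(3k+1)B+2m+k\eta\le N$. For $\omega\in\{0,1\}$, put
\[
z_i^\omega=qm+\eta\alpha_\omega(l)\quad\text{if }i=qm+l+\eta\alpha_0(l)\in\Gamma_q,\qquad z_i^\omega=i\quad\text{for all other }i\in[N].
\]
Then $|z_i^0-i|\le m$, $|z_i^1-i|\le r/4$, and $z_i^1\in[0,N]$. For $v\in[0,N]$,
\begin{align*}
|\{i:z_i^1\le v\}|&=\lfloor v\rfloor+\sum_{l=1}^m\big\{n_Q(v-\eta\alpha_1(l))-n_Q(v-l-\eta\alpha_0(l))\big\}\\
&=v-\frac1m\sum_{j=0}^k(-1)^j\binom kj\Psi(v-j\eta)+O(m)=F(v)+O(m).
\end{align*}
Let $\tau(i)$ be the rank of $z_i^1$, with ties broken arbitrarily. The last display and its left limit give $\tau(i)=F(z_i^1)+O(m)$, and hence $F^{-1}(\tau(i))=z_i^1+O(m)$. Moreover, the $j$-th smallest of the $z_i^1$ is within $r/4$ of $j$, so $|\tau(i)-i|\le r/2$.

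Let $\varsigma$ permute each group uniformly and independently, and fix all other indices. Each group has diameter at most $r/4$. Consequently, $\pi_0=\varsigma$ and $\pi_1=\tau\circ\varsigma$ belong to $\mathcal P_r(N)$, and
\begin{equation}\label{eq:rounding}
\big|a\,t_{\pi_\omega(i)}+\psi_\omega(t_{\pi_\omega(i)})-a\,z^\omega_{\varsigma(i)}/n\big|\le Cma/n,\qquad i\in[N],\ \ \omega=0,1.
\end{equation}

\noindent\emph{Step 4: distance between the laws}. Replace the means by $a\,z^\omega_{\varsigma(i)}/n$. Conditioning on $\varsigma$ and using \eqref{eq:slope}, \eqref{eq:rounding} and $\sigma\ge n^{-1/2}$, we see that this changes each law by at most $C\sqrt N\,ma/(n\sigma)\le C(2c_1)^k$ in total variation.

After the replacement, both laws are products over the groups, and they agree on the remaining coordinates. A mixed moment of order $j$ of a uniformly permuted list is a symmetric polynomial of degree $j$, and hence a function of the first $j$ power sums. Lemma \ref{lem:moments} therefore applies to each group, after centering and division by $\sigma$, with
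\[
\varrho=\sqrt m\,a\delta/\sigma\le(2c_1)^kN^{-1/(2k)}.
\]
The total divergence is at most $5N\varrho^{2k}\le5(2c_1)^{2k^2}$. For small $c_1$, Pinsker's inequality and Lemma \ref{lem:assouad} yield $\Risk\ge ch^s\ge c'(h_k/k)^s$. \qed

\section{Proof of Theorem \ref{theo:main}: upper bound}\label{app:upper}
If $W_0>1$, then $\ho$ is bounded below by a constant and $\wh f=0$ suffices. Assume that $W_0\le1$. The unnumbered constants in this section do not depend on $C_0$, provided $C_0$ is large. The choice of $h$ and the bound $\sigma\ge n^{-1/2}$ imply
\begin{equation}\label{eq:h}
h\ge C_0\delta,\qquad nh\ge C_0,\qquad\sigma/\sqrt{nh}\le h^s,\qquad1/n\le h^s.
\end{equation}
On each cell, the normalized Gram matrix of the pilot fit is a Riemann sum for a fixed positive definite matrix. Thus $g(u)$ and $hg'(u)$ are linear in the $y_i'$ of the cell, with weights bounded by $C/(nh)$, and polynomials of degree $\ell$ are reproduced. With $\bar a(u)=\sup_{|u'-u|\le2h}|f'(u')|$, it follows that
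\begin{equation}\label{eq:pilot}
|g(u)-f(u)|+h|g'(u)-f'(u)|\le C\big\{\delta\,\bar a(u)+h^s(1+Z(u))\big\}.
\end{equation}
Here $Z(u)\ge0$ depends only on $y'$, is constant on each cell, and satisfies $\p(Z(u)>z)\le Ce^{-cz^2}$. The error $\xi(t)=|f(\wh t\,)-g(t)|$ of Algorithm \ref{alg:cross} therefore always obeys
\begin{equation}\label{eq:crude}
\xi(t)\le C\big\{h\,\bar a(t)+h^s(1+Z(t))\big\}.
\end{equation}

\head{Accuracy at regular points} For $t\in[0,1]$, put
\[
a=|f'(t)|,\qquad A=ah^{1-s},\qquad w=hA^{\vartheta/(s-1)}.
\]
Call $t$ \emph{regular} if $A\ge1$, $[t-w,t+w]\subset[0,1]$, and $|f^{(j)}(t)|\le aw^{1-j}$ for $2\le j\le\ell$.

\begin{lemma}\label{lem:regular}
If $C_0$ is large enough, then $\nn{\xi(t)}_{[4]}\le Ch^s$ at every regular point $t$.
\end{lemma}
\begin{proof}
Let $p$ be the Taylor polynomial of $f$ of degree $\ell$ at $t$. Since $w\ge h$ and $w^{s-1}\le a$, regularity gives $\bar a(t)\le Ca$. It also gives a constant $c_3\in(0,1)$ such that $f'$ and $p'$ are within $a/2$ of $f'(t)$ on $I=[t-c_3w,t+c_3w]$. By \eqref{eq:crude}, $\xi(t)\le Ch^s(A+Z(t))$, so we may assume that $A$ exceeds a large constant.

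The event $\mathcal E=\{\sup_IZ\le\sqrt A\}$ fails with probability at most $C(w/h)e^{-cA}$. By the Cauchy--Schwarz inequality, its complement contributes at most $Ch^s$ to $\nn{\xi(t)}_{[4]}$. From now on, we condition on $y'$ and assume that $\mathcal E$ holds. By \eqref{eq:pilot},
\begin{equation}\label{eq:pilotgood}
|g(u)-f(u)|+h|g'(u)-f'(u)|\le Cah\,(\delta/h+A^{-1/2})\le ah/2\qquad\text{for }|u-t|\le c_3w-2h.
\end{equation}
Thus $|v-f(t)|\le ah/2$ and $|\wh a-f'(t)|\le a/2$. The selected order $k$ satisfies
\begin{equation}\label{eq:order}
A\le2A_{k+1},\qquad\text{and}\qquad A\ge A_k/2\quad\text{if }k\ge2.
\end{equation}
In particular, $k\le1+\log_2A$. As $A$ is large, $L+2h\le c_3w$, and the algorithm does not stop at its second step. There is a unique $t^\circ\in[t-h,t+h]$ with $f(t^\circ)=v$, and
\[
\xi(t)\le\tfrac32\,a\,|t+L-\wh T-t^\circ|.
\]
We bound the right side in four steps.

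\vskip1ex\noindent\emph{(i) Smoothing error}. For $|x|\le5Dk$, let $U(x)$ and $U_p(x)$ be the points of $I$ at which $f$ and $p$, respectively, take the value $v+\wh ahx$. Both exist and lie within $h+3h|x|\le L-h$ of $t$. The function $U$ increases, and $U(0)=t^\circ$. Hence $\Phi\circ f$ equals $0$ within distance $h$ of the left end of $J$, and $1$ within distance $h$ of the right end. For $T=\int_J\Phi(f(u))\,du$, integration by parts gives
\[
t+L-T-t^\circ=\int K_k(x)\{U(x)-U(0)\}\,dx.
\]
Since $|f(u)-p(u)|\le|u-t|^s$, we have $a|U(x)-U_p(x)|\le Ch^s(1+|x|)^s$. The polynomial $z\mapsto\{p(t+wz)-p(t)\}/(aw)$ has coefficients bounded by one, and its derivative has modulus at least $1/2$ on $[-c_3,c_3]$. The $D$-th derivative of its inverse is therefore bounded, so $|U_p^{(D)}|\le Cw(h/w)^D$. Taylor's formula for $U_p$, together with \eqref{eq:kernel} and $D\ge s$, yields
\[
a\,|t+L-T-t^\circ|\le Ch^s+Caw(h/w)^D=Ch^s\big(1+A^{1-(D-1)\vartheta/(s-1)}\big)\le Ch^s.
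\]

\noindent\emph{(ii) Shuffling and discretization}. Let $\mu_i=f(t_{\pi(i)})$ and $T_n=n^{-1}\sum_{t_i\in J}\Phi(\mu_i)$. By \eqref{eq:conservation}, $T_n=n^{-1}\sum_{t_i\in J}\Phi(f(t_i))$. The total variation of $\Phi\circ f$ on $J$ is $\int|K_k|\le C$. Hence $a|T_n-T|\le C/n\le Ch^s$.

\vskip1ex\noindent\emph{(iii) Truncation error}. For $t_i\in J$, let $d_i=\mu_i-g(t_i)$ and $P_i(d)=\sum_{j=0}^k\Phi^{(j)}(g(t_i))\,d^j/j!$. Then $\E\wh T=n^{-1}\sum_iP_i(d_i)$. By \eqref{eq:pilotgood}, $|d_i|\le Cah(\delta/h+A^{-1/2})$, and by \eqref{eq:kernel}, $|\Phi^{(k+1)}|\le\{C/(ah)\}^{k+1}$. There are at most $Cknh$ summands, and $ah=Ah^s$. Using \eqref{eq:order}, we obtain
\[
a\,|\E\wh T-T_n|\le Ah^s\,\frac{C^k}{k!}\Big\{\Big(\frac\delta h\Big)^{k+1}+A^{-\frac{k+1}2}\Big\}\le h^s\,\frac{C^k}{k!}\Big\{2\Big(\frac{k+1}{\sqrt{C_0}}\Big)^{k+1}+1\Big\}.
\]
For large $C_0$, this is at most $Ch^s$, uniformly in $k$.

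\vskip1ex\noindent\emph{(iv) Stochastic error}. Put $\nu_j=\sigma^j(ah)^{1-j}/\sqrt{nh}$. We claim that $\nu_j\le h^s$ for $1\le j\le k$. The sequence is geometric and $\nu_1\le h^s$ by \eqref{eq:h}, so it suffices to treat $j=k\ge2$. Let $H=kh/C_0$. Then $H\ge h_k$ and $A_k=C_0^{k/2}(H/\delta)^k$. From $A_k/2\le A\le h^{1-s}$, we get
\[
H^s(H/\delta)^{k-1}=\delta\,(H/h)^{s-1}h^{s-1}A_kC_0^{-k/2}\le2\delta\,k^{s-1}C_0^{-k/2}<\delta
\]
for large $C_0$. Since $H\ge h_k$, equation \eqref{eq:balance} now forces $\sigma\le(nH)^{1/(2k)}H^s(H/\delta)^{k-1}$. Consequently,
\[
\nu_k\le h^s\Big(\frac Hh\Big)^{sk+1/2}\Big(\frac{(H/\delta)^k}A\Big)^{k-1}\le h^s\,k^{sk+1/2}\big(2C_0^{-k/2}\big)^{k-1}\le h^s,
\]
again for large $C_0$, uniformly in $k\ge2$. This proves the claim.

The identity $\He_j(d+u)=\sum_l\binom jld^{j-l}\He_l(u)$ gives
\[
a(\wh T-\E\wh T)=\sum_{j=1}^kS_j,\qquad S_j=\frac an\sum_{t_i\in J}\frac{P_i^{(j)}(d_i)}{j!}\,\He_j(y_i''-\mu_i).
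\]
By \eqref{eq:pilotgood}, $|g(t_i)-v|\ge a|t_i-t|/2-ah$. Together with \eqref{eq:kernel} and $|d_i|\le Cah$, this shows that
\[
|P_i^{(j)}(d_i)|\le\sum_{l=j}^k\frac{|\Phi^{(l)}(g(t_i))|\,|d_i|^{l-j}}{(l-j)!}\le\Big(\frac C{ah}\Big)^j\Big(1+\frac{|t_i-t|}h\Big)^{-2}.
\]
The variables $\He_j(y_i''-\mu_i)$ are independent and centered, with variance $j!(2\sigma^2)^j$. Hence $\nn{S_j}_{[2]}\le C^j\nu_j/\sqrt{j!}$. A polynomial $S$ of degree $j$ in Gaussian variables satisfies $\nn{S}_{[4]}\le3^{j/2}\nn{S}_{[2]}$ by hypercontractivity \cite[Ch.~5]{Jan97}. Therefore $\sum_j\nn{S_j}_{[4]}\le h^s\sum_jC^j/\sqrt{j!}\le Ch^s$.
\end{proof}

\head{Abundance of regular points} Call a test point $t$ of $I_W(x)$ \emph{usable} if it is regular or if $\bar a(t)\le C_2W^{s-1}$. Call the pair $(x,W)$ \emph{good} if at most $\ell-1$ test points of $I_W(x)$ are not usable. Let $W(x)$ be the smallest dyadic number in $[W_0,2]$ such that $(x,W)$ is good for all dyadic $W$ with $W(x)\le W\le1$. These notions are deterministic.

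\begin{lemma}\label{lem:geometry}
For a suitable constant $C_2$, we have $\int_0^1W(x)^{2s}\,dx\le Ch^{2s}$.
\end{lemma}
\begin{proof}
Define a local scale in the manner of Fefferman and Phong \cite{FP78}, together with two related quantities:
\[
\rho(x)=\max\Big\{h,\ \max_{1\le j\le\ell}|f^{(j)}(x)|^{\frac1{s-j}}\Big\}\le1,\qquad\Lambda(x)=\frac{\rho(x)}h,\qquad a_W(x)=\max_{1\le j\le\ell}|f^{(j)}(x)|W^{j-1}.
\]
We omit the argument $x$ when it is clear. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|f^{(j)}(u)|\le C(a_W+W^{s-1})W^{1-j},\qquad|u-x|\le2W,\quad1\le j\le\ell.
\end{equation}
Conversely, let $u_1,\ldots,u_\ell$ be within $W$ of $x$ and pairwise at least $\theta W$ apart, where $0<\theta\le1$. Lagrange interpolation of the Taylor polynomial of $f'$ at these points gives
\begin{equation}\label{eq:lagrange}
a_W\le C\theta^{1-\ell}\big(\max_i|f'(u_i)|+W^{s-1}\big).
\end{equation}

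\noindent\emph{(a) For every $x$, the pair $(x,W)$ is good if $W\ge C_3h\Lambda^\vartheta$}. Let $C'$ be a large constant. If $a_W\le C'W^{s-1}$, all test points are usable by \eqref{eq:taylor}; this determines $C_2$. Otherwise, \eqref{eq:lagrange} shows that all but $\ell-1$ test points satisfy $|f'(t)|\ge ca_W\ge W^{s-1}$. At such a point, $A\ge1$, the distance to $\{0,1\}$ is at least $W/(m_0+1)$, and $|f^{(j)}(t)|\le C|f'(t)|W^{1-j}$ by \eqref{eq:taylor}. The point is therefore regular if $w\le cW$. Now $a_W>W^{s-1}$ implies $W<\rho$, and hence $a_W\le\rho^{s-1}$. Thus $A\le C\Lambda^{s-1}$ and $w\le Ch\Lambda^\vartheta$, which proves (a) for large $C_3$.

\vskip1ex\noindent\emph{(b) Points at which all scales are good}. Let $\iota=\min\{1,s-1\}/4$. Suppose that $\Lambda$ exceeds a large constant, and that
\begin{equation}\label{eq:generic}
|f'(x)|\ge\rho^{s-1}\Lambda^{-\iota},\qquad\min\{x,1-x\}\ge h\sqrt\Lambda.
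\end{equation}
Consider a test point $t$ at a scale $W<C_3h\Lambda^\vartheta$. As $\vartheta\le1/4$, we have $|t-x|\le C\rho\Lambda^{-3/4}$. Taylor's formula gives $|f^{(j)}(t)|\le C\rho^{s-j}$ for $1\le j\le\ell$, and $|f'(t)-f'(x)|\le C\rho^{s-1}\Lambda^{-3\iota}$. It follows that $|f'(t)|\ge\rho^{s-1}\Lambda^{-\iota}/2$, $A\ge1$, and $w\le Ch\Lambda^{1/4}=C\rho\Lambda^{-3/4}$. Hence $[t-w,t+w]\subset[0,1]$, and for $2\le j\le\ell$,
\[
|f^{(j)}(t)|\,w^{j-1}\le C\rho^{s-1}\Lambda^{-3/4}\le|f'(t)|.
\]
So $t$ is regular. Together with (a), this gives $W(x)=W_0$.

\vskip1ex\noindent\emph{(c) The remaining points}. Fix a dyadic $\lambda\ge2$, and consider the points with $\lambda\le\Lambda(x)<2\lambda$. If there are any, then $h\lambda\le1$. Those that violate the second condition in \eqref{eq:generic} have measure at most $Ch\sqrt\lambda\le C\lambda^{-1/2}$.

Let $E$ be the set of those that violate the first condition. If $\ell=1$, then $|f'(x)|=\rho^{s-1}$ and $E$ is empty. If $\ell\ge2$, then $\iota=1/4$, and we put $W=h\lambda^{1-\iota/(s-1)}$. For $x\in E$,
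\[
|f'(x)|\le CW^{s-1},\qquad a_W(x)\ge W^{s-1}(\rho(x)/W)^{s-\ell}\ge W^{s-1}\lambda^{\iota(s-\ell)/(s-1)}.
\]
Suppose that $E$ has measure $\theta W>0$ in an interval of length $W$. A greedy selection finds $\ell$ points of $E$ in this interval that are pairwise at least $\theta W/(2\ell)$ apart. Applying \eqref{eq:lagrange} with $x$ equal to one of them gives $\theta^{\ell-1}\le C\lambda^{-\iota(s-\ell)/(s-1)}$. Cover $[0,1]$ by at most $2/W$ such intervals. The measure of $E$ is then seen to be at most $C\lambda^{-(s-\ell)/(4s^2)}=C\lambda^{-4s\vartheta}$.

Combining (a)--(c), and noting that $4s\vartheta\le1/2$, we obtain
\[
\int_0^1W(x)^{2s}\,dx\le Ch^{2s}\Big(1+\sum_{\lambda\ge2\text{ dyadic}}\lambda^{2s\vartheta}\lambda^{-4s\vartheta}\Big)\le Ch^{2s}.\qedhere
\]
\end{proof}

\head{Combining the scales} Let $(x,W)$ be good. The points $\wh t$ belonging to its test points lie in $I_W(x)$ and are at least $W/(2m_0+2)$ apart. Comparison with the Taylor polynomial of $f$ at $x$ shows that the interpolant of a group has error at most $C(W^s+\max\xi(t))$ at $x$, the maximum being taken over the group. At least $\ell$ of the $2\ell-1$ groups contain only usable points. By Lemma \ref{lem:regular} and \eqref{eq:crude}, there is thus a constant $C_1\ge1$ such that
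\[
|\wh f_W(x)-f(x)|\le(C_1-1)W^s+X_W,\qquad X_W\ge0,\qquad\nn{X_W}_{[4]}\le Ch^s.
\]
This is the constant used in Algorithm \ref{alg:main}. Its third step ensures that
\[
|\wt f_W(x)-f(x)|\le\max\big\{|\wh f_W(x)-f(x)|,\ |\wt f_{2W}(x)-f(x)|-C_1(2W)^s\big\}.
\]
For $W(x)\le W\le1$, the excess $\Delta_W=(|\wt f_W(x)-f(x)|-C_1W^s)_+$ therefore satisfies $\Delta_W\le\max\{(X_W-W^s)_+,\Delta_{2W}\}$, and $\Delta_2=0$. The steps at scales below $W(x)$ move the estimate by at most $CW(x)^s$ in total. Since $(X_W-W^s)_+\le X_W^2/W^s$,
\[
\nn{\wh f(x)-f(x)}_{[2]}\le CW(x)^s+\sum_{W(x)\le W\le1}\frac{Ch^{2s}}{W^s}\le CW(x)^s.
\]
Squaring, integrating over $x$, and applying Lemma \ref{lem:geometry} gives $\E\nn{\wh f-f}_2^2\le Ch^{2s}$. As $h<2C_0\ho$, the proof is complete. The auxiliary variables $z_i$ can be averaged out without increasing the risk. \qed

\section{Proof of Corollary \ref{cor:phases}}
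For $k\ge2$, denote the two entries of the maximum by $u_k(\beta)$ and $v_k(\beta)$. Then $h_k\asymp n^{-\max(u_k,v_k)}$, uniformly in $k$. The sequence $u_k$ increases strictly to $\beta$, and $v_k<\beta$ as soon as $\beta(2ks+1)>1$. Hence $e(\beta)<\beta$. Since $v_k(\beta)/\beta$ decreases in $\beta$, only finitely many $k$ matter on each interval $[\beta_0,1]$ with $\beta_0>0$. This proves the rate and the piecewise linearity.

If $\beta\ge(s+1)/(4s+2)$, then $u_k\ge u_2\ge1/(2s+1)$ for all $k\ge2$. Otherwise, both $u_2$ and $v_2=(1+4\beta)/(4s+5)$ are smaller than $1/(2s+1)$.

Finally, fix $k_0$. For small $\beta$, the numbers $1/(2s+1)$ and $v_k$, $k<k_0$, exceed $\beta$, and so $e(\beta)\ge u_{k_0}(\beta)$. Thus $e(\beta)/\beta\to1$. If there were only finitely many breakpoints, it would follow that $e(\beta)=\beta$ near zero, a contradiction. \qed

\section{Proof of Proposition \ref{prop:linear}}
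For the upper bound, let $h=C\max\{h_1,\delta^{2/(s+1)}\}$, so that $h\ge C\delta$. If $h>1$, use the zero estimator. Otherwise, fit a polynomial of degree $\ell$ on a subinterval of $[0,1]$ of length $h$ containing $x$, with triangular weights that vanish at its ends. The fitted value at $x$ is a kernel average as in \S\ref{subsec:examples}, with $|K|\le C/h$, and it reproduces polynomials of degree $\ell$. By \eqref{eq:linearbias}, its root mean squared error is at most $C(h^s+\delta^2/h+\sigma/\sqrt{nh})\le Ch^s$.

For the lower bound, Theorem \ref{theo:main} gives $\Risk_{\rm lin}\ge c(h_1^s+\delta^s)$. This suffices if $r<24$ or $\delta^{2/(s+1)}<4\delta/c_1$. Otherwise, carry out the construction in Steps 1--3 of Appendix \ref{app:lower} with $k=2$, and with $\delta^{2/(s+1)}$ in place of $h_2$. The requirements $r\ge6km$, $\lambda\ge2$ and $a\le c_1^2$ still hold. Using the same bit $\omega$ in all windows gives functions $f_0,f_1\in\F$ with $\nn{f_0-f_1}_2\ge c\,\delta^{2s/(s+1)}$.

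Let $\bar\mu_\omega\in\R^n$ be the mean of the data, averaged over the random permutation. The lists $\alpha_0$ and $\alpha_1$ have equal sums, so \eqref{eq:rounding} shows that $\bar\mu_0$ and $\bar\mu_1$ have Euclidean distance at most $Cn^{-1/2}\le C\sigma$. Suppose that the linear estimator $\mathsf Ay$ has maximal risk $R$. Then $\nn{\mathsf A\bar\mu_\omega-f_\omega}_2\le R$ by Jensen's inequality, and its variance gives $\sigma\nn{\mathsf A}_{\rm HS}\le R$ for the Hilbert--Schmidt norm. Hence $\nn{f_0-f_1}_2\le(2+C)R$. \qed

\section{Proof of Proposition \ref{prop:map}}
Since $y_i=\epsilon_i$, the estimator maximizes over $\F$ the functional
\[
\mathcal G(f)=\max_{\pi\in\Pn}\frac2n\sum_i\epsilon_if(t_{\pi(i)})-\frac1n\sum_if(t_i)^2.
\]
Let $h=\delta^{1/(s+1)}\ge\delta$ and $f_0(t)=c_4h^s\sin(t/h)$, which belongs to $\F$ for $c_4\le1/2$. With $r'=\lfloor r/2\rfloor$, form consecutive blocks of $2r'$ indices, and pair $i$ with $i+r'$ within each block. This gives at least $n/4$ pairs. The set $\{t\in[0,1]:|\cos(t/h)|\le\varepsilon\}$ contains at most $2\pi\varepsilon n+2/h$ of their midpoints, and $1/h\le\sqrt n$. For a small constant $\varepsilon$ and large $n$, at least $n/8$ pairs $(i,j)$ therefore satisfy $|f_0(t_i)-f_0(t_j)|\ge c\,c_4\delta h^{s-1}$. Choosing the better of the two orders in a pair contributes $|f_0(t_i)-f_0(t_j)|\,\E|\epsilon_i-\epsilon_j|/2$ to the expected sum. Since $h^{2s}=\delta h^{s-1}$, a small choice of $c_4$ gives
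\begin{equation}\label{eq:gain}
\E\,\mathcal G(\wh f_{\rm MAP})\ge\E\,\mathcal G(f_0)\ge(c\,c_4-c_4^2)\,\delta h^{s-1}\ge c'\delta h^{s-1}.
\end{equation}

We now bound $\mathcal G$ from above. With $S(u)=n^{-1}\sum_{t_i\le u}\epsilon_i$, we have for all $f\in\F$ and $\pi\in\Pn$
\[
\frac1n\sum_i\epsilon_if(t_i)=f(1)S(1)-\int_0^1Sf',\qquad\frac1n\sum_i\{f(t_{\pi(i)})-f(t_i)\}^2\le\frac\delta n\sum_i\int_{|u-t_i|\le\delta}f'(u)^2\,du\le3\delta^2\nn{f'}_2^2.
\]
Moreover, $\E S(u)^2\le1/n\le\delta^2$ and $|f(1)|\le\nn f_2+\nn{f'}_2$. By the Cauchy--Schwarz inequality, $\mathcal G(f)\le\delta X(\nn f_2+\nn{f'}_2)$, where $X$ does not depend on $f$ and $\E X^2\le C$.

Comparing $f$ with its Taylor polynomials on intervals of length about $H\le1$, and using the equivalence of norms on polynomials, gives $\nn{f'}_2\le C(\nn f_2/H+H^{s-1})$. With $R^2=\E\nn{\wh f_{\rm MAP}}_2^2$, inequality \eqref{eq:gain} now implies $h^{s-1}\le C(R/H+H^{s-1})$. Taking $H$ to be a small multiple of $h$ yields $R\ge ch^s$. \qed

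\section{Proof of Proposition \ref{prop:plane}}
Without shuffling, the minimax rate is $n^{-s/(2s+2)}$ \cite{Stone82}. It is attained by piecewise polynomial least squares, whose weights have bounded absolute sum. Shuffling changes each mean by at most $\sqrt2\,\delta$, which gives the upper bound.

For the lower bound, we may assume that $\delta\ge Cn^{-1/2}$ with $C$ large. Let $T$ rotate the circle of radius $\varrho$ about the center of the square by the angle $\delta\,b(\varrho)$, where $0\le b\le1$ is a fixed nonzero smooth function supported in $(0.1,0.4)$. The map $T$ preserves area, moves points by at most $\delta/2$, and has bounded derivatives up to order $\ell+1$.

We discretize $T$ by the argument of Lax \cite{Lax71}. The image of any $j$ of the small squares meets at least $j$ of them. By Hall's theorem, there is a permutation $\pi$ with $|t_{\pi(i)}-T(t_i)|\le C'n^{-1/2}$ for all $i$, and this permutation is admissible. Let $f_0$ be $a$ times the first coordinate, and let $f_1=f_0\circ T$. For a small constant $a$, both functions belong to $\F$, and their $L^2$-distance is at least $ca\delta$. The mean vectors under $(f_0,\pi)$ and $(f_1,\mathsf{id})$ have Euclidean distance at most $C'a$. Le Cam's two-point bound \cite{Tsy09} therefore gives a risk of at least $c\delta$. \qed

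\end{document}
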